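# Phase weights and self-trained normalizing flows for exponentially mixing planar lattice systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative proposal can carry a Markov chain between coexisting phases only if its log-density is accurate to order one, although the energy is extensive. We show that this accuracy is attainable for planar lattice models with finitely many spin values and bounded translation-invariant plaquette interactions, in every translation-invariant phase whose correlations decay exponentially in total variation. First, on the $L\times L$ torus each such phase has Boltzmann weight $e^{pL^2}(1+O(e^{-c\sqrt L}))$, where $p$ is the pressure. This proves the equal-weight rule for these phases without a small parameter, a symmetry or a correlation inequality. Second, an autoregressive flow of range $O(\log^2L)$, trained on its own output from one typical patch of fixed size, reproduces the phase to any inverse-polynomial accuracy in polynomial time. One Metropolis–Hastings step then equilibrates the weights of the known phases, whereas local dynamics needs exponential time. If there are finitely many ergodic phases, all exponentially mixing, and both the interaction and the phases are reflection symmetric, the method samples the full Gibbs distribution on even tori.

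## I. Introduction

At a first-order transition, a local Markov chain stays in the phase where it starts and says nothing about the weights of the others. Gabrié, Rotskoff and Vanden-Eijnden [1] addressed this by training a normalizing flow during the simulation, starting from one configuration per mode, and using it as a nonlocal proposal. The learned mixture weights allowed them to locate a transition in a particle system.

They also identified the main obstacle. The logarithm of the ratio of target to proposal must fluctuate by order one, while each log-density grows with the volume. Their particle example is of mean-field type, so product proposals suffice. They left systems with short-range order for future work, and asked how to obtain maps that are local and transferable.

Behind this lies a question of statistical mechanics. A local model trained in a small box contains only bulk information. Can that information determine the free energy of a phase to within $o(1)$? Where Pirogov–Sinai theory applies, Borgs and Kotecký [2] showed that it does: all coexisting phases have asymptotically the same weight on the torus. This rule is widely used to locate transitions numerically [3]. To our knowledge, its general proofs have all required a convergent expansion.

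We answer both questions in two dimensions, assuming only that the phase in question has exponentially decaying correlations in the sense of Eq. (2). The main results are:

- Each such phase has weight $e^{pL^2}(1+o(1))$ and is enclosed by a free energy barrier of order at least $L$. Nothing is assumed about the other phases (Theorem 1).
- If these phases are finite in number and are the only ergodic ones, they carry almost all the mass, under reflection symmetry and on even tori (Theorem 2).
- A flow with polylogarithmic range trains itself to sample each such phase in polynomial time, from one typical patch of fixed size. No bound on a mixing time is assumed (Theorem 3).

The results have three limitations:

- The interactions must be bounded. With hard constraints Theorem 1 is false.
- As in [1], every mode of interest must be seeded. The algorithm neither discovers phases nor certifies its seed.
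- The flow uses the known Hamiltonian and is trained by replacing a stored configuration. We make no claim about gradient descent on neural networks.

## II. Phases and Their Basins

Let $S$ be a finite set and $\Phi:S^{\{0,1\}^2}\to\mathbb R$ any function. On the torus $(\mathbb Z/L\mathbb Z)^2$ the target is

$$\rho_*(x)=Z_L^{-1}e^{-U_*(x)},\qquad U_*(x)=\sum_v\Phi(x_{v+\{0,1\}^2}).\tag{1}$$

Every bounded periodic interaction of finite range takes this form after sites are grouped into blocks, with $L$ then counted in blocks. Write $Z_L(A)=\sum_{x\in A}e^{-U_*(x)}$ and $p=\lim L^{-2}\log Z_L$.

Distances are in the supremum norm, $B_r=[-r,r]^2$, and $\partial V$ is the set of sites at distance one from $V$. The Gibbs distribution in $V$ with boundary condition $x$ is $\gamma_V(\cdot|x)$, and $\|\cdot\|$ is total variation distance. Since $\Phi$ is bounded, any pattern on $n$ sites has conditional probability at least $e^{-Cn}$ given any other spins. We refer to this as *finite energy*.

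**Definition.** A *regular phase* is a translation-invariant Gibbs measure $\mu$ on $S^{\mathbb Z^2}$ for which there are $K,\xi>0$ such that, for all finite disjoint $A,B$,

$$\|\mu_{A\cup B}-\mu_A\otimes\mu_B\|\le K\sum_{a\in A,\,b\in B}e^{-|a-b|/\xi}.\tag{2}$$

The left side is the influence of $x_B$ on $x_A$, *averaged* over $x_B\sim\mu$. The usual spatial mixing conditions bound the worst case and so force uniqueness. Condition (2) allows coexistence. It holds, for instance, whenever $\mu$ is the image of independent noise under an exponentially local map (Lemma 6).

Let $\Delta_\ell(x)$ be the total variation distance between the frequencies of $\ell\times\ell$ patterns in a torus configuration $x$ and their probabilities under $\mu$. The *basin* of $\mu$ and the target restricted to it are

$$\Omega=\Omega(\ell,\epsilon)=\{x:\Delta_\ell(x)\le\epsilon\},\qquad \nu=\rho_*(\cdot\,|\,\Omega).$$

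Constants $c,C>0$ may depend on the model, the phases and the basins, but never on $L$.

## III. The Weight of a Phase

**Theorem 1.** *Let $\mu$ be a regular phase. There are $\ell_0$ and $\epsilon_0>0$ such that the following hold for every $\ell\ge\ell_0$ and $0<\epsilon\le\epsilon_0$.*

*(i) For all large $L$,*
$$\big|\log Z_L(\Omega)-pL^2\big|\le e^{-c\sqrt L}.$$

*(ii) For every $\ell'$ and $\epsilon'>0$ there is $c'>0$ such that $\nu(\Delta_{\ell'}>\epsilon')\le e^{-c'L}$ for all large $L$.*

Thus the free energy of a regular phase has no surface term, no logarithmic term and no constant term. Given distinct regular phases $\mu_1,\dots,\mu_k$, we fix $\ell\ge2$ and $\epsilon$ so that the theorem applies to each and the basins $\Omega_i$ are disjoint. Their weights then agree up to a factor $1+O(e^{-c\sqrt L})$, even if no symmetry relates them.

The proof has three steps.

1. A configuration in the basin can be cut from the torus and placed inside a sample of $\mu$. If a fraction $t$ of the cut is atypical, this costs a factor of roughly $e^{CtL}$ (Appendix B).
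2. Under $\mu$, an atypical area fraction $t$ has probability at most $e^{-c\sqrt tL}$ (Appendix A). Since $\sqrt t\gg t$, this gives (ii).
3. Finite energy prevents information from travelling along a line of conditioned spins. The entropy of $\nu$ is therefore a sum of local terms, and comparing the torus with its fourfold cover gives (i) (Appendix C).

The next result gives conditions under which no other mode matters. It is proved in Appendix E.

**Theorem 2.** *Suppose the ergodic translation-invariant Gibbs measures are $\mu_1,\dots,\mu_k$, and all are regular. If $k\ge2$, suppose also that $L$ is even and that $\Phi$ and each $\mu_i$ are invariant under horizontal and vertical reflection. Then for all large $L$,*

$$\rho_*(\Omega_1\cup\dots\cup\Omega_k)\ge1-e^{-cL},\qquad Z_L=\big(k+O(e^{-c\sqrt L})\big)\,e^{pL^2}.$$

## IV. Adaptive MCMC with a Self-Trained Flow

### A. Sampling

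The model has two parameters: an integer *resolution* $h$, which sets its range $r=h^2$, and a *reference patch* $y\in S^{B_{r+h+1}}$. It generates the torus row by row, from left to right.

To generate site $v$, translate it to the origin. Let $\Sigma_v\subset B_r$ consist of the row of $v$ and the nearest completed row on each side of it, where such a row meets $B_r$. Let $P_v^r$ be the sites of $\Sigma_v$ already generated, and let $V_v\subset\mathbb Z^2$ be the sites within distance $h$ of $\Sigma_v$. Set

$$\hat q_v(x_v|x)=\gamma_{V_v\setminus P^r_v}\big(x_v\,\big|\,x\text{ on }P_v^r,\ y\text{ on }\partial V_v\big),\qquad \hat\rho_{h,y}(x)=\prod_v\hat q_v(x_v|x).\tag{3}$$

The patch stands in for the surrounding phase. Each column of $V_v$ has at most $3(2h+1)$ sites, so a transfer matrix computes $\hat q_v$ in $e^{O(h)}$ operations.

This is an autoregressive flow. Drawing each spin by inverting its distribution function, and keeping the rescaled remainder, defines a triangular bijection from $[0,1)^{L^2}$ to $(S\times[0,1))^{L^2}$ whose inverse has Jacobian $\hat\rho_{h,y}$. The same parameters define a flow on every torus of side greater than $2r+1$.

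### B. Adaptation

A flow of resolution $h$ is accurate on regions much larger than its patch. Its output can therefore serve as the patch for resolution $2h$.

**Algorithm 1.** *Inputs:* a seed patch $y_0$ of resolution $h_0$, a size $L$, an accuracy $\delta$.

1. Set $(h,y)\leftarrow(h_0,y_0)$.
2. While $h<C\log(L/\delta)$, draw $x\sim\hat\rho_{h,y}$ on the torus of side $h^3$, double $h$, and replace $y$ by the restriction of $x$ to $B_{h^2+h+1}$.
3. Run steps 1–2 independently $M=2\lceil C\log(1/\delta)\rceil+1$ times.
4. Return the model $\hat\rho$ whose conditional probabilities are the normalized medians of those of the $M$ runs.

Training only involves tori of side $O(\log^3(L/\delta))$.

### C. Initialization

Call a patch $y$ *good* at resolution $h$ if, for every possible shape of $\Sigma_v$, the marginals of $\gamma_{V_v}(\cdot|y)$ and $\mu$ on $\Sigma_v$ differ by at most $e^{-h/(3\xi)}$. There are at most $(r+1)^2$ shapes. By (2) and Markov's inequality, for large $h$,

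$$\mu(y\text{ is not good})\le e^{-h/(3\xi)}.\tag{4}$$

The seed must be good at one fixed resolution, independent of $L$ and $\delta$.

### D. Convergence

**Theorem 3.** *Let $\mu$ be a regular phase, with a basin as in Theorem 1. Fix a sufficiently large $h_0$ and a good seed. For all large $L$ and $e^{-c\sqrt L}\le\delta\le\frac12$, Algorithm 1 returns with probability at least $1-\delta$ a model satisfying*

$$\|\hat\rho-\nu\|\le\delta.$$

*Its range is $O(\log^2(L/\delta))$. Training, drawing a sample and evaluating $\hat\rho(x)$ each take at most $(L/\delta)^C$ arithmetic operations.*

Now take regular phases $\mu_1,\dots,\mu_k$, with restricted targets $\nu_i$ and trained models $\hat\rho_i$ of accuracy $\delta$. Let $\bar\nu=\rho_*(\cdot\,|\bigcup_i\Omega_i)$.

**Corollary 4.** *Start from any mixture of the $\nu_i$. One Metropolis–Hastings step for $\rho_*$ with proposal $\frac1k\sum_i\hat\rho_i$ is accepted with probability at least $1-8k\delta$, and its output is within $10k\delta$ of $\bar\nu$.*

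*In contrast, consider any $\rho_*$-invariant Markov chain that changes at most $cL^2$ spins per step. Started from $\nu_i$, it leaves $\Omega_i$ within $n$ steps with probability at most $ne^{-cL}$.*

Both results are proved in Appendix D. Under the hypotheses of Theorem 2, $\bar\nu$ is within $e^{-cL}$ of $\rho_*$ itself.

## V. Detecting First-Order Transitions

*The equal-weight criterion.* Let $\mu_1,\mu_2$ be regular phases of $\Phi$. Perturb the interaction to $\Phi+s\Phi'$, where $\mu_1(\Phi')\ne\mu_2(\Phi')$, and keep the basins fixed. For small $\epsilon$, the spatial average of $\Phi'$ ranges over separated intervals on $\Omega_1$ and $\Omega_2$. The logarithm of the ratio of their weights is then monotone in $s$, with slope of magnitude at least $cL^2$. By Theorem 1, the weights cross at a unique point $s_L$, and

$$|s_L|\le e^{-c\sqrt L}.$$

For these systems, the crossing of weights used in [1] therefore locates coexistence with an error smaller than any power of $1/L$.

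*An example with no small parameter.* Consider the square-lattice Potts model at its transition, for any $q\ge5$. Its Gibbs measures are the mixtures of $q$ ordered phases and one disordered phase [4]. All are reflection invariant, and Appendix F shows that they are regular. On even tori, it follows that $Z_L=(q+1+O(e^{-c\sqrt L}))e^{pL^2}$, and that Corollary 4 samples $\rho_*$ to inverse-polynomial accuracy in polynomial time.

## VI. Conclusions

### A. Connections with Previous Work

The closest precedent for Theorems 1 and 2 is [2]. It works in every dimension and has the better error $e^{-cL}$, but it needs a contour representation with a large Peierls constant. The algorithms of [5, 6] rest on expansions of the same kind.

Gheissari and Sinclair [7] introduced spatial mixing within a phase and used it to sample the random-cluster model at coexistence for large $q$. Their argument uses monotonicity, and their general criterion assumes a bottleneck and a mixing property on the torus. Here both properties are deduced from a hypothesis on one infinite-volume measure, for an arbitrary interaction.

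Several ingredients adapt known ideas.

- That a one-dimensional boundary cannot transmit information is the insight of Martinelli, Olivieri and Schonmann [8]; see also [9, 10]. Those works assume mixing uniformly in the boundary condition. Lemma 4 is an averaged version that survives coexistence.
- Transfer matrices on logarithmic scales were used in [11] to compute planar entropies under strong spatial mixing.
- Autoregressive models for spin systems were studied in [12].
- Appendix A is a multiscale argument of a familiar type, and the comparison of $\sqrt t$ with $t$ is modelled on De Giorgi's density estimates for minimal surfaces.
- Appendix E uses the chessboard method [13]. Biskup and Kotecký [14] used that method in the opposite direction, to restrict the set of Gibbs states from estimates on the torus.

### B. Outlook

Bounded interactions are essential. Put spins $\pm1$ on the edges of the square lattice and require their product around every face to be $1$. The field $x_{uv}=\theta_u\theta_v$, with independent uniform signs $\theta$, satisfies (2). Yet the torus has $2\cdot2^{L^2}$ allowed configurations, almost all in its basin, so this phase has twice the predicted weight.

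In three dimensions the same count gives a factor four. We expect it to persist at positive temperature in the deconfined phase of $\mathbb Z_2$ gauge theory, in which case any higher-dimensional version of Theorem 1 must include a topological factor. In the plane, we expect the true error to be $e^{-cL}$. We have proved neither statement, and we do not know whether Theorem 2 holds without reflection symmetry.

## Appendix A: Large Deviations in a Regular Phase

The average of a local function over a set of sites means the average of its translates to those sites.

**Lemma 1.** *There is $c_0>0$, depending only on $\xi$, with the following property. Let $f$ be local with values in $[0,1]$, let $0<t\le1$, and let $n$ be large in terms of $f$ and $t$. The $\mu$-probability that the average of $f$ is at least $\mu(f)+t$ is at most*

*(a) $e^{-c_0\sqrt t\,n}$, for the average over an $n\times n$ square;*

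*(b) $e^{-c(f,t)n}$, for the average over $n$ consecutive sites of a row or column.*

*Proof.* Put $\alpha=1/(10\xi)$ and let $R_0$ be a large power of two. For a dyadic square $D$ of side $R\ge R_0$, let $D'$ and $D^*$ be its neighborhoods of radius $3R/4$ and $R$.

If $R>R_0$, call $D$ *bad* when $\gamma_{D^*}(\cdot|x)$ and $\mu$ differ on $D'$ by more than $e^{-\alpha R}$. By (2), this has probability at most $e^{-\alpha R}$. If $R=R_0$, call $D$ bad when the average of $f$ over $D$ exceeds $\mu(f)+t/2$. For (b), use the left column of $D$ instead. By (2) and Chebyshev's inequality, this probability tends to zero as $R_0\to\infty$.

Call $D$ *critical* if it is bad and its dyadic parent $\tilde D$ is not. Badness of $D$ is determined by the spins in $\tilde D'$, and badness of $\tilde D$ by those on $\partial\tilde D^*$. So, given any spins outside $\tilde D^*$, the square $D$ is critical with probability at most $p_R$, where $p_R=2e^{-\alpha R}$ for $R>R_0$ and $p_{R_0}\to0$ as $R_0\to\infty$.

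Call squares $D_i$ *separated* if the sets $\tilde D_i^*$ are at mutual distance at least two. By the Markov property, separated squares of sides $R_i$ satisfy

$$\mu(\text{all }D_i\text{ are critical})\le\prod_ip_{R_i}.\tag{5}$$

(a) Enclose the square in a dyadic square of side $n'<2n$. Let $R_1$ be the power of two in $(\sqrt tn/16,\sqrt tn/8]$, and set

$$t_{R_0}=\frac t{32},\qquad t_R=\frac t{64}\Big(\frac R{R_1}+\frac{R_0}R\Big)\quad(R_0<R<R_1).$$

These numbers sum to at most $t/16$. Suppose that no square of side $R_1$ is bad and that, for each $R<R_1$, at most a fraction $t_R$ of the squares of side $R$ are critical. Every bad $R_0$-square lies in a critical square, so the bad $R_0$-squares cover at most $tn^2/4$ sites. The average of $f$ is then below $\mu(f)+t$.

The squares of side $R$ split into 64 separated classes, each of size $M=n'^2/(64R^2)$. By (5), the fraction $t_R$ is exceeded with probability at most $64(ep_R/t_R)^{t_RM}$. Choose $R_0$ so large that $ep_R/t_R$ is at most $\frac12$ for $R=R_0$, and at most $e^{-\alpha R/2}$ for $R>R_0$. The bound is $64e^{-c(f,t)n^2}$ in the first case and at most $64e^{-\alpha\sqrt tn/2^{10}}$ in the second.

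Finally, each of the $O(1/t)$ squares of side $R_1$ is bad with probability at most $e^{-\alpha\sqrt tn/16}$. Summing over the $O(\log n)$ scales proves (a) with $c_0=\alpha/2^{11}$.

(b) Take the segment $\{0\}\times[0,n)$; rows are treated in the same way. Enclose it in a dyadic square of side less than $2n$, which is bad with probability at most $e^{-\alpha n}$. Suppose this square is not bad and the average is at least $\mu(f)+t$. Then critical squares cover at least $tn/3$ sites of the segment.

Select a separated subfamily greedily, in order of decreasing size. Each discarded square lies within distance $8R_i$ of a selected square of side $R_i$, so $\sum_iR_i\ge tn/51$. Put $\lambda=1/R_0$. Summing (5) over all such families gives at most

$$e^{-\lambda tn/51}\prod_D(1+p_Re^{\lambda R})\le\exp\Big(-\frac{\lambda tn}{51}+2n\sum_R\frac{p_Re^{\lambda R}}R\Big),$$

where $D$ runs over the squares meeting the segment. The last sum is $o(\lambda)$ as $R_0\to\infty$, which proves (b). ∎

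## Appendix B: Transplanting Configurations from the Torus

### 1. Factorization across a thin strip

Let $m$ be large, and in this appendix put $h=\lceil\sqrt m\rceil$ and $\eta=m^{-1/2}$. Constants do not depend on $m$. A horizontal *tile* is a translate of $[1,m]\times[0,h]$. Let $T(z,y)$ be the partition function of its plaquettes when its bottom row is $z$ and its top row is $y$. Vertical tiles are treated identically.

**Lemma 2.** *There are functions $a,b$ such that*
$$\chi(z,y)=|\log T(z,y)-a(z)-b(y)|$$
*is at most $Cm$ everywhere and has mean at most $C\sqrt m$. The bound on the mean holds whether $z,y$ come from one sample of $\mu$ or from two independent samples.*

*Proof.* Let $V=[1,m]\times[-h+1,2h-1]$. Let $z^\circ,y^\circ$ be the rows $z,y$ with $h$ sites removed from each end. By (2), the joint law of $(x_{\partial V},z^\circ,y^\circ)$ is within $\delta_m=Cm^2e^{-h/\xi}$ of the product of its marginals.

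Hence there is a boundary condition $\sigma$ under which $(z^\circ,y^\circ)$ has a law within $\delta_m$ of $\mu(z^\circ)\mu(y^\circ)$. Outside a set of product measure at most $4\delta_m$,

$$\tfrac12\le\frac{\gamma_V(z^\circ,y^\circ|\sigma)}{\mu(z^\circ)\mu(y^\circ)}\le2.$$

By (2), this exceptional set also has probability $O(\delta_m)$ under the joint law.

Finite energy restores the ends of the rows at a cost $e^{O(h)}$. Removing the $2h$ plaquettes beside the tile costs a similar factor. Thus

$$\gamma_V(z^\circ,y^\circ|\sigma)=e^{O(h)}A(z)\,T(z,y)\,B(y),$$

where $A$ and $B$ are constant multiples of the partition functions below and above the tile. Take $a=\log(\mu(z^\circ)/A)$ and $b=\log(\mu(y^\circ)/B)$. Then $\chi=O(h)$ off the exceptional set. Each of $a$, $b$ and $\log T$ has oscillation $O(m)$, so $\chi=O(m)$ everywhere. The mean is $O(h+m\delta_m)$. ∎

For the horizontal tile at the origin, consider the local function

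$$m^{-1}\big[\chi(z,y)+\mathbb E_{y'\sim\mu}\chi(z,y')+\mathbb E_{z'\sim\mu}\chi(z',y)\big].$$

Add its vertical counterpart and divide by a constant. This gives a local function $\psi_m$ with

$$0\le\psi_m\le1,\qquad\mu(\psi_m)\le C\eta.$$

We write $\bar f$ for the average of a local function $f$ over the torus.

### 2. The comparison inequality

For a rectangle $Q$, let $Q^+$ be its neighborhood of radius $h-1$. Along each side of $Q$, place as many disjoint tiles as fit, with one long side on the outermost layer of $Q$ and the other on $\partial Q^+$. Use matching positions on opposite sides. Let $\Psi_Q$ be $m$ times the sum of the translates of $\psi_m$ to these tiles.

**Lemma 3.** *There is $C_1$ such that, for fixed large $m$, any fixed $\ell,\epsilon$, all large $L$ and all $t>0$, the following hold.*

*(a) If the event $A$ depends on a square of side at most $2L/3$, then*
$$Z_L(A\cap\{\bar\psi_m\le t\})\le e^{C_1(t+\eta)L}\,\mu(A)\,Z_L(\Omega(\ell,\epsilon)).$$

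*(b) Let $Q$ have sides at most $L$, and let $\rho$ be the Gibbs distribution on a rectangular torus containing $Q^+\cup\partial Q^+$. If $A$ depends on $Q$, then*
$$\rho(A\cap\{\Psi_Q\le tL\})\le e^{C_1(t+\eta)L}\mu(A).$$

*Proof.* For $x\in S^Q$, let $\log w(x)$ be minus the energy of the plaquettes inside $Q$, plus the terms $a$ or $b$ attached to the inner sides of the tiles. Only $O(hL/m+mh)=O(\eta L)$ sites and plaquettes of the frame around $Q$ lie outside the tiles. Therefore

$$\big|\log\gamma_{Q^+}(x|\tau)-\log w(x)-g(\tau)\big|\le E(x,\tau)+C\eta L,\tag{6}$$

where $g$ depends only on the boundary condition $\tau$, and $E$ is the sum of $\chi$ over the tiles.

Let $W$ be any positive function on $S^Q$ satisfying

$$|\log W-\log w-\text{const}|\le E_W+C\eta L$$

for some function $E_W\ge0$. Let $G\subset S^Q$ have $\mu(G)\ge\frac34$. Fix $x$, and draw $(x',\tau)$ from $\mu$ on $Q\cup\partial Q^+$. The terms $w$ and $g$ cancel in the cross-ratio, so

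$$W(x)\,\gamma_{Q^+}(x'|\tau)\le e^{X+C\eta L}\,\gamma_{Q^+}(x|\tau)\,W(x'),$$

where $X=E_W(x)+E_W(x')+E(x,\tau)+E(x',\tau)$. The event $\{X\le4\mathbb EX,\ x'\in G\}$ has probability at least $\frac12$. Multiplying by $\mu(\tau)$ and summing over this event gives

$$W(x)\le2e^{4\mathbb EX+C\eta L}\,\mu(x)\,W(G).\tag{7}$$

(b) Condition on the spins $\sigma$ outside $Q^+$. Take $W=\gamma_{Q^+}(\cdot|\sigma)$, $E_W=E(\cdot,\sigma)$ and $G=S^Q$. By the definition of $\psi_m$, the first three terms of $X$ have total mean at most $C\Psi_Q$. By Lemma 2, the last has mean at most $C\eta L$. Sum (7) over those $x\in A$ compatible with $\Psi_Q\le tL$.

(a) Take for $Q$ a square of side $L-h+1$ in the torus. Its complement is a cross, and each tile joins two opposite sides of $Q$. Let $W(x)$ be the total Boltzmann weight of the torus configurations extending $x$. The count that gave (6) shows that $W$ is admissible, with $E_W$ the sum of $\chi$ over the tiles of the cross.

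When $Q$ is placed in the plane, its opposite sides are almost independent under $\mu$. So $\mathbb EE_W(x')\le C\eta L$ by Lemma 2, and again $\mathbb EX\le C\Psi_Q+C\eta L$.

Let $G$ consist of the configurations on $Q$ whose $\ell\times\ell$ pattern frequencies are within $\epsilon/2$ of $\mu$. For large $L$ we have $\mu(G)\ge\frac34$ and $W(G)\le Z_L(\Omega)$.

If $\bar\psi_m\le t$, the mean of $\Psi_Q$ over the $L^2$ positions of $Q$ is at most $4tL$. At least $L^2/16$ positions contain the square on which $A$ depends, so one of them has $\Psi_Q\le64tL$. Sum (7) over these positions and over the corresponding $x\in A$. The factor $2L^2$ is absorbed in $e^{\eta L}$. ∎

### 3. Proof of Theorem 1(ii)

Set $\Lambda=(3(2C_1+1)/c_0)^2$, and choose $t_0\le\min(1,1/(4\Lambda))$. Let $t_j=2^{-j}t_0$. Choose $m_j$ so that $m_j^{-1/2}\le t_j$ and $\mu(\psi_{m_j})\le t_j/2$, and put

$$N_j=\{\bar\psi_{m_j}\le t_j\}.$$

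Choose $\ell_0,\epsilon_0$ so that $\Omega(\ell_0,\epsilon_0)\subset N_0$. Then $\nu(N_0)=1$ for every basin allowed in the theorem.

Let $f$ be local with values in $[0,1]$. If $\bar f\ge\mu(f)+\Lambda t_j^2$, the same inequality holds for the average over some square of side $\lfloor L/2\rfloor$. Lemmas 1(a) and 3(a) give

$$\nu\big(N_j\cap\{\bar f\ge\mu(f)+\Lambda t_j^2\}\big)\le L^2e^{2C_1t_jL-c_0\sqrt\Lambda\,t_jL/3}=L^2e^{-t_jL}.\tag{8}$$

Since $\Lambda t_j^2\le t_{j+1}/2$, the choice $f=\psi_{m_{j+1}}$ bounds $\nu(N_j\setminus N_{j+1})$. Hence $\nu(N_j^c)$ is exponentially small for every fixed $j$. Now take $j$ with $\Lambda t_j^2\le\epsilon'$, and apply (8) to the indicator of each set of $\ell'\times\ell'$ patterns. ∎

## Appendix C: Locality of the Conditional Probabilities

### 1. Screening in the plane

**Lemma 4.** *For large $r$, and any $P\subset B_r\setminus\{0\}$ contained in three rows,*

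$$\mathbb E_\mu\big\|\gamma_{B_r\setminus P}(x_0=\cdot\,|x)-\mu(x_0=\cdot\,|x_P)\big\|\le e^{-c\sqrt r}.$$

*Proof.* Put $h=\lfloor\sqrt r\rfloor$ and $\Gamma_s=\{v:|v|=s\}$. From the multiples of $3h$ in $[3h,r-h]$, discard those within $h$ of the absolute height of one of the three rows. This leaves radii $s_1>\dots>s_n$ with $n\ge c\sqrt r$.

Let $Y_i$ be the sites of $\Gamma_{s_i}$ at distance more than $g$ from the three rows, where $g$ is a constant chosen below. It omits at most $6(2g+1)$ sites of $\Gamma_{s_i}$. Let $K_i$ consist of $\Gamma_{s_i-h}$, $\Gamma_{s_i+h}$ and the part of $P$ between them. Define

$$d_i=\|\mu(x_{Y_i}=\cdot\,|x_{K_i})-\mu_{Y_i}\|.$$

The horizontal sides of $\Gamma_{s_i}$ are at distance at least $h$ from $K_i$. Summing (2) along the vertical sides gives

$$\mathbb Ed_i\le Cr^2e^{-h/\xi}+C\sum_{j>g}je^{-j/\xi}\le\tfrac1{20}$$

for a suitable $g$ and all large $r$.

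The $d_i$ depend on annuli at mutual distance at least $h$, so their joint law is within $Cr^4e^{-h/\xi}$ of a product law. By Hoeffding's inequality, $\sum_id_i\le n/10$ except with probability $e^{-c\sqrt r}$.

Let $\mathcal F_i$ be generated by $x_P$ and the spins with $s_i+h\le|v|\le r+1$, and put $\bar d_i=\mathbb E[d_i|\mathcal F_i]$. Since $d_i$ is $\mathcal F_{i+1}$-measurable, Azuma's inequality gives

$$\mu\Big(\sum_i\bar d_i>n/5\Big)\le e^{-c\sqrt r}.\tag{9}$$

By the Markov property and convexity, the law of $x_{Y_i}$ given $\mathcal F_i$ is within $\bar d_i$ of $\mu_{Y_i}$.

Take two copies $x,x'$ that share $x_P$ and have conditionally independent values on $\partial B_r$. Generate both from the outside inward, each by its own conditional laws. At stage $i$, couple them optimally on $Y_i$, then draw the rest of $\Gamma_{s_i}$ independently. By finite energy, they agree on all of $\Gamma_{s_i}$ with conditional probability at least

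$$\pi_i=q_0\,(1-\bar d_i-\bar d_i')_+,$$

where $q_0>0$ depends only on $g$ and the model. After such a success, use identical spins inside the circuit. Otherwise, continue independently to the next stage.

The indicator of no success through stage $i$, multiplied by $\exp(\sum_{j\le i}\pi_j)$, is a supermartingale. Each copy has law $\mu$, so (9) applies to both. Therefore

$$\mathbb P(x_0\ne x_0')\le e^{-3q_0n/5}+2e^{-c\sqrt r}.$$

This bounds the mean distance between $\gamma_{B_r\setminus P}(x_0=\cdot\,|x)$ and the same quantity for $x'$. Averaging over $x'$ given $x_P$ proves the lemma. ∎

### 2. Transfer to the torus

Call a set $P\not\ni v$ *layered* at $v$ if its intersection with $v+B_r$ consists of full rows together with part of the row of $v$. Let $P^r$ be the part of this intersection that lies in the row of $v$ or in the nearest full row on either side.

**Lemma 5.** *There is $\kappa>0$ such that, for large $L$:*

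*(a) the marginals of $\nu$ and $\mu$ on any square of radius at most $\kappa L+1$ differ by at most $e^{-cL}$;*

*(b) for all large $r\le\kappa L$ and every $P$ layered at $v$,*
$$\mathbb E_\nu\|\nu(x_v=\cdot\,|x_P)-\mu(x_v=\cdot\,|x_{P^r})\|\le e^{-c\sqrt r}.$$

*Proof.* Let $R=\lfloor\kappa L\rfloor+1$. Choose $\kappa<\frac1{10}$ so small that changing the spins in $B_{2R}$ changes $\Delta_\ell$ by at most $\epsilon/2$. On the event $\{\Delta_\ell\le\epsilon/2\}$, the conditional law of $\nu$ in any $V\subset B_{2R}$, given all other spins, is exactly $\gamma_V$. By Theorem 1(ii), this event fails with probability at most $e^{-cL}$.

Let $A$ be the event that $\gamma_{B_{2R}}(\cdot|x)$ and $\mu$ differ on $B_R$ by more than $e^{-R/(3\xi)}$. By (2), $\mu(A)\le e^{-R/(3\xi)}$. Choose $t$ and $m$ with $C_1(t+m^{-1/2})\le\kappa/(6\xi)$ and $\mu(\psi_m)<t$. Lemma 3(a) and Theorem 1(ii) give

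$$\nu(A)\le\nu(\bar\psi_m>t)+e^{-\kappa L/(6\xi)}\le e^{-cL}.$$

This proves (a).

For (b), take $v=0$. By convexity, the left side can only increase if $\nu$ is also conditioned on all spins outside $B_r$. Up to an error $e^{-cL}$, the resulting law of $x_0$ is given by $\gamma_{B_r\setminus P}$. It coincides with the law under $\gamma_{B_r\setminus P^r}$, because a full row disconnects the box. The integrand now depends only on $B_{r+1}$. Replace $\nu$ by $\mu$ using (a), and apply Lemma 4. ∎

### 3. Proof of Theorem 1(i)

Write $\nu_L$ to show the size of the torus, and $H$ for entropy. Then

$$F(L):=\log Z_L(\Omega)=H(\nu_L)-\nu_L(U_*).$$

By Lemma 5(a), $\nu_L(U_*)=L^2\mu(\Phi)+O(e^{-cL})$.

Order the sites row by row, and put $r=\lfloor\kappa L\rfloor$. The set $P_v$ of predecessors of $v$ is layered at $v$. Entropy is $\frac12$-Hölder on the distributions on $S$, so the chain rule and Lemma 5 give

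$$H(\nu_L)=\sum_vH_\mu(x_v\,|\,x_{P_v^r})+O(e^{-c\sqrt L}).\tag{10}$$

The torus of side $2L$ covers the torus of side $L$ four times. Order its sites by the rank of their images, breaking ties arbitrarily. The covering map is injective on squares of radius $r$. So within distance $r$, every site has exactly the same predecessors as its image. Formula (10) for $\nu_{2L}$, with this order and the same $r$, therefore contains each term of the sum four times. It follows that

$$F(2L)=4F(L)+O(e^{-c\sqrt L}).\tag{11}$$

The marginal of $\mu$ on an $L\times L$ square is within a factor $e^{CL}$ of $\rho_*$, and the mass it gives to $\Omega$ tends to one. Hence $F(L)=\log Z_L+O(L)$, and $F(L)/L^2\to p$. Divide (11) by $4L^2$ and sum over the sizes $L,2L,4L,\dots$ to conclude. ∎

## Appendix D: Convergence of the Adaptive Scheme

**Proof of Theorem 3.** Let $y$ be good at a large resolution $h$, with $h^2\le\kappa L$. If two joint laws are at distance $d$, their conditional laws differ on average by at most $2d$. Hence

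$$\mathbb E_\mu\|\hat q_v(\cdot|x)-\mu(x_v=\cdot\,|x_{P_v^r})\|\le2e^{-h/(3\xi)}.$$

Both parts of Lemma 5 then give

$$\mathbb E_\nu\|\hat q_v(\cdot|x)-\nu(x_v=\cdot\,|x_{P_v})\|\le e^{-ch}.\tag{12}$$

Coupling the two laws one site at a time yields $\|\hat\rho_{h,y}-\nu\|\le L^2e^{-ch}$.

Apply this bound on the torus of side $h^3$. If $h_0$ is large, the radius $4h^2+2h+1$ of the next patch is at most $\kappa h^3$. By Lemma 5(a) and (4), a good patch is followed by one that is not good with probability at most

$$h^6e^{-ch}+e^{-ch^3}+e^{-2h/(3\xi)}.$$

For large $h_0$, these numbers sum to at most $\frac14$ over $h=h_0,2h_0,\dots$. So each run ends with a good patch with probability at least $\frac34$, and a majority of the $M$ runs do so with probability at least $1-\delta$.

In that case, each median lies between two values given by good runs. Its error is at most the sum of the errors of the good runs, and normalization at most doubles the $\ell^1$ error. By (12) and the same coupling,

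$$\|\hat\rho-\nu\|\le2ML^2e^{-ch}\le\delta$$

at the final resolution, provided the constant in step 2 is large. That resolution is $O(\log(L/\delta))$. The lower bound on $\delta$ ensures $h^2\le\kappa L$, and each conditional probability costs $Me^{O(h)}$ operations. ∎

**Proof of Corollary 4.** Write $\hat\rho=\frac1k\sum_i\hat\rho_i$. By Theorem 1(i), after decreasing $c$ in Theorem 3 if necessary, $\|\hat\rho-\bar\nu\|\le2\delta$. For a starting point drawn from $\bar\nu$, the acceptance probability is at least

$$\sum_{x,x'}\min\big(\bar\nu(x)\hat\rho(x'),\ \bar\nu(x')\hat\rho(x)\big)=1-\|\bar\nu\otimes\hat\rho-\hat\rho\otimes\bar\nu\|\ge1-4\delta.$$

Every mixture of the $\nu_i$ is bounded pointwise by $2k\bar\nu$, so its rejection probability is at most $8k\delta$. The output equals the proposal unless it is rejected, which gives the first claim.

For the second, choose $c$ so that one step changes $\Delta_\ell$ by at most $\epsilon/2$. The chain can then leave $\Omega_i$ only from $\{\Delta_\ell>\epsilon/2\}$. By invariance of $\rho_*$, the law of the chain killed on leaving $\Omega_i$ stays below $\nu_i$. Theorem 1(ii) thus bounds the probability of exit at each step by $e^{-cL}$. ∎

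## Appendix E: Absence of Other Modes

We prove the first claim of Theorem 2; the second then follows from Theorem 1(i). We use the standard volume-order large deviation bound [15]: under $\rho_*$, the empirical field lies outside any fixed neighborhood of the set of translation-invariant Gibbs measures with probability at most $e^{-cL^2}$. This settles $k=1$, so let $k\ge2$.

*Choice of constants.* Fix $t>0$ and local functions $f_{ij}$ with values in $[0,1]$ such that $\mu_j(f_{ij})\ge\mu_i(f_{ij})+2t$ for $i\ne j$. Let $c_1$ be a rate in Lemma 1(b) valid for all the triples $(\mu_i,f_{ij},t)$, and let $C_1$ be valid in Lemma 3 for all the phases.

Choose $\theta<\frac1{20}$ with $9C_1\theta<c_1/12$. Choose $m$ so that $m^{-1/2}\le\theta$ and each $\mu_i$ gives its own function $\psi_m$ mean at most $\theta$. Let $\ell'\ge\ell$ exceed the ranges of all these functions, and put $\epsilon'=\min(\epsilon/2,\theta,t/2)$.

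A block size $n$ will be chosen last. Give a site $v$ the label $i$ if the frequencies of $\ell'\times\ell'$ patterns in the block $v+[0,n]^2$ are within $\epsilon'$ of $\mu_i$. At most one $i$ qualifies. If none does, give $v$ the label $0$. Reflecting a block preserves its label.

*Step 1: outside the basins, labels often disagree.* If a label $i\ge1$ has frequency at least $1-\epsilon/2$, then $x\in\Omega_i$.

Every displacement on the torus is a sum of at most $J=J(\theta)$ axis-parallel steps with lengths in $[\theta L/2,\theta L]$. Every translation-invariant Gibbs measure is a mixture of the $\mu_i$. So for large $n$, label $0$ has frequency at most $\epsilon/(8J)$, except with probability $e^{-cL^2}$.

Assume this bound holds and $x\notin\bigcup_i\Omega_i$. Two independent uniform sites then have different labels with probability at least $\epsilon/2$. So for some step $u$, a fraction at least $\epsilon/(2J)$ of the pairs $(v,v+u)$ have different labels. Hence, for some nonzero $i\ne j$, a fraction at least

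$$\zeta=\epsilon/(4Jk^2)$$

of these pairs have labels $(i,j)$. We may assume that $u$ points to the right, since the other cases are identical.

Let $N$ be the largest even integer not exceeding $L/n$. Given $v$, let $E_a$ be the event that $v+(0,an)$ and $v+(0,an)+u$ have labels $(i,j)$. By averaging, there are a site $v$ and a set $I\subset\{0,\dots,N-1\}$ with $|I|\ge\zeta N$ such that $E_a$ occurs for all $a\in I$. There are at most $CL^32^{L/n}$ choices of $(u,i,j,v,I)$.

*Step 2: repeating the disagreement.* Let $\mathsf T$ be the row transfer matrix, and let $\mathsf T_E$ be the $n$-step transfer matrix with the indicator of $E_0$ inserted. Both are symmetric, by reflection invariance.

Put $L'=Nn$. Let $\rho'$ be the Gibbs distribution on the $L\times L'$ torus, and let $E^*=\bigcap_{a<N}E_a$. Since $L$ and $N$ are even, the Schatten norms satisfy

$$Z_L=\|\mathsf T\|_L^L,\qquad\|\mathsf T_E\|_{L/n}\le\|\mathsf T_E\|_N=\rho'(E^*)^{1/N}\|\mathsf T\|_{L'}^n.$$

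The matrices have dimension $|S|^L$ and $L-L'<2n$, so $\|\mathsf T\|_{L'}\le|S|^{2n/L'}\|\mathsf T\|_L$. Hölder's inequality for traces gives

$$\rho_*\Big(\bigcap_{a\in I}E_a\Big)\le\frac{\|\mathsf T_E\|_{L/n}^{|I|}\,\|\mathsf T\|_L^{L-n|I|}}{Z_L}\le|S|^{2n}\rho'(E^*)^\zeta.\tag{13}$$

*Step 3: a stripe of one phase inside another is unlikely.* On $E^*$ there is a vertical band of $i$-blocks and, to its right, a band of $j$-blocks. Let $\vartheta$ be reflection in the right edge of the second band. Given that column and the antipodal one, the two halves of the torus are independent and have mirror-image laws. Hence

$$\rho'(E^*)^2\le\rho'(E^*\cap\vartheta E^*).$$

On the latter event, a $j$-band lies between two $i$-bands that are at most $2\theta L+2n$ apart.

Choose a rectangle $Q$ of height $\lfloor L/2\rfloor$, with a uniform vertical position, and with its left and right sides uniform in the two $i$-bands. Define $\Psi_Q$ using $\mu_i$. The mean of $\psi_m$ at a vertical tile is at most $\theta+\epsilon'+O(\ell'/n)\le3\theta$. The horizontal sides have total length at most $5\theta L$. So some choice of $Q$ has $\Psi_Q\le8\theta L$.

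Inside this $Q$, the average of $f_{ij}$ over the $j$-band is at least

$$\mu_j(f_{ij})-\epsilon'-O(\ell'/n+n/L)\ge\mu_i(f_{ij})+t.$$

The same is then true on one of the band's $n+1$ columns, along a segment of length at least $L/3$. By Lemma 1(b), this event has $\mu_i$-probability at most $(n+1)e^{-c_1L/3}$. Lemma 3(b) and a union bound over $Q$ give, for large $L$,

$$\rho'(E^*)^2\le L^2e^{9C_1\theta L-c_1L/3}\le e^{-c_1L/4}.$$

Combining this with (13) and Step 1,

$$1-\rho_*\Big(\bigcup_i\Omega_i\Big)\le e^{-cL^2}+CL^3\,2^{L/n}\,|S|^{2n}e^{-c_1\zeta L/8}.$$

Neither $c_1$ nor $\zeta$ depends on $n$. Taking $n$ large completes the proof. ∎

## Appendix F: Examples of Regular Phases

**Lemma 6.** *Let $\omega$ be a random field satisfying (2). Suppose that, for all $v$ and $r$, the variable $x_v$ agrees with a function of $\omega_{v+B_r}$ with probability at least $1-Ce^{-cr}$. Then $x$ satisfies (2), with different constants.*

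*Proof.* Approximate each $x_a$, $a\in A$, at radius $\lfloor\operatorname{dist}(a,B)/3\rfloor$, and treat $B$ symmetrically. The total error is at most $C\sum_{a,b}e^{-c|a-b|/3}$. The squares used for $a$ and $b$ each contain $O(|a-b|^2)$ sites and are at distance at least $|a-b|/3$. Apply (2) for $\omega$ to the two unions of squares, and absorb the polynomial factors by enlarging $\xi$. ∎

For the Potts model at its transition with $q\ge5$, let $\phi^0$ and $\phi^1$ be the free and wired random-cluster measures. They are dual to each other, and by [16],

$$\phi^0(0\leftrightarrow\partial B_r)\le e^{-cr}.$$

Let $A,B$ be finite sets of edges, and work in a large box with free boundary conditions. Reveal the union $\mathcal C$ of the $\omega$-clusters of the endpoints of $B$. The remaining edges have the free law off $\mathcal C$. Couple them monotonically with a sample $\omega'$ that is independent of the revealed data, by exploring the $\omega'$-clusters that meet $\mathcal C$. When the exploration ends, both configurations see a closed boundary, so they can be taken equal on all unexplored edges.

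They therefore agree on $A$ unless an endpoint of $A$ is connected to $\mathcal C$ in $\omega'$. This has probability at most

$$\sum_{a,b,z}\phi^0(a\leftrightarrow z)\,\phi^0(z\leftrightarrow b)\le C\sum_{a,b}e^{-c|a-b|/2},$$

where $a,b$ run over the endpoints of $A$ and $B$. Letting the box grow proves (2) for $\phi^0$, and duality gives it for $\phi^1$.

The Potts phases are obtained by attaching an independent uniform color to each site and giving every finite cluster the color of its first site in lexicographic order. Under $\phi^1$, the infinite cluster receives a fixed color. Under either measure, a site lies in a finite cluster of radius at least $r$ with probability at most $Ce^{-cr}$. For $\phi^1$, this holds because such a cluster is surrounded by a long dual circuit. Lemma 6 now shows that all $q+1$ phases are regular.
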